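\documentclass[11pt]{article}
\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Gaussian Limit of De-biased Classifiers\\ in High-dimensional Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $L_1$-regularized convex classifiers trained on two Gaussian classes with a general common covariance, when the sample size $n$ and the dimension $p$ grow in proportion. Huang and Zeng predicted by the replica method that a de-biased version of such a classifier is asymptotically Gaussian. We give a short rigorous proof. It shows that the whole de-biased vector can be coupled with its Gaussian limit so that the average squared error per coordinate tends to zero. The loss need not be smooth or strictly convex, so the support vector machine is included. The only tools are the one-sided inequality of Gordon, elementary concentration and convexity. The limiting precision of the classifier and the average coverage of the confidence intervals follow.
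\end{abstract}

\noindent\textbf{\textit{Keywords---}} Convex duality; De-biased estimator; Gordon's inequality; $L_1$-regularization; Support vector machine.

\section{Introduction}

Data sets in genomics and imaging often contain at least as many features as observations. A sparse penalty makes it possible to train a useful linear classifier on such data. It also shrinks the coefficients and sets many of them to zero, so the normal approximations behind classical tests no longer apply. A common remedy is to add a multiple of the gradient of the loss to the estimator. Inference then depends on knowing the distribution of this de-biased estimator.

Much is known about the prediction error of classifiers when $n/p$ stays fixed. For spiked Gaussian mixtures, \citet{huang17} treated the support vector machine (SVM) and \citet{huangyang} treated general margin-based losses. \citet{mignacco} analyzed ridge-regularized classifiers for isotropic mixtures. \citet{hz} turned to variable selection with the $L_1$ penalty and a general covariance. Their Proposition 1 identifies the Gaussian limit of the de-biased estimator. It is derived by the replica method, and a rigorous proof is left open.

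We know of no proof in that generality, but several rigorous results are close. \citet{loureiro} used approximate message passing to find the law of the estimator, and separately that of the margins, for general Gaussian mixtures. With the $L_1$ penalty they require a strictly convex loss. \citet{zhang} obtained the prediction risk for non-Gaussian data and smooth losses by a Hamilton--Jacobi argument. De-biasing asks for more, namely the \emph{joint} law of the estimator and the gradient of the loss. \citet{bz} established normality of de-biased estimates for penalized least squares by Gaussian integration by parts. \citet{bellec} extended this approach to single-index models with a smooth loss and a strongly convex penalty. Closest to our work is that of \citet{cmw}, who treated the de-biased Lasso for the square loss and a general covariance. They smooth the penalty, solve a new system of fixed point equations for each amount of smoothing, and prove that its solution is continuous in that amount. They then remove the smoothing by proving local strong convexity of the Lasso objective.

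The goal of this paper is to prove the proposition of \citet{hz} with none of those intermediate results. The argument rests on two observations. First, Gordon's inequality confines the nearly optimal primal points to a thin spherical shell, and does the same for the nearly optimal gradients in the dual problem. These sets are convex, so they have small diameter. This replaces all curvature estimates. Second, a vanishing amount $t$ of smoothing is enough, and it can be analyzed with the \emph{original} order parameters. Completing one square shows that the optimal value determines the estimator at order $1$ and the gradient at order $t$.

Several ingredients come from earlier work. Applying the inequality of \citet{gordon} to both a convex problem and its dual is due to \citet{stojnic} and \citet{toh}, and \citet{mm} used it to study the Lasso subgradient. Smoothing the penalty to expose the gradient is the idea of \citet{cmw}. A related perturbation drives the replica calculations of \citet{jm} and \citet{hz}. The fact about thin shells is the classical uniform convexity of the Euclidean norm.

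Section \ref{sec:main} states the limit theorem and its statistical consequences. Section \ref{sec:order} shows that the order parameters exist and are of order one. Section \ref{sec:dis} concludes, and all proofs are in the Appendix.

\section{Limiting distribution of the de-biased estimator}\label{sec:main}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent, with $y_i\in\{1,-1\}$ and $\bx_i\mid y_i\sim N(y_i\bmu,\bS)$. Here $\bmu\in\mR^p$ is nonzero and $\bS$ is positive definite. Put $\mu=(\bmu^T\bmu)^{1/2}$ and $\hat\bmu=\bmu/\mu$. We let $n,p\to\infty$ with $\alpha=n/p$ and $\lambda>0$ fixed, and consider
\begin{equation}\label{class}
\hat\bw\in\arg\min_{\bw\in\mR^p}\Big\{\sum_{i=1}^nV\Big(\frac{y_i\bx_i^T\bw}{\sqrt p}\Big)+\lambda\sum_{j=1}^p|w_j|\Big\}.
\end{equation}
The loss $V:\mR\to\mR$ is convex and nonincreasing, and it tends to $0$ at $+\infty$. We take $V(0)>0$, since otherwise $\hat\bw=0$. When a margin falls on a kink of $V$, as happens for the SVM, $V'$ denotes the subgradient that appears in the optimality condition for (\ref{class}). If the minimizer or these subgradients are not unique, any measurable choice is allowed.

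The limit is described by six order parameters $\zeta_0,\zeta,q_0,q>0$ and $R_0,R\in\mR$. For $\epsilon\sim N(0,1)$ and $\bz\sim N(0,\bI_p)$, define
\begin{align*}
\hat u_\epsilon&=\arg\min_{u\in\mR}\Big\{V(u)+\frac{(u-R\mu-\sqrt{q_0}\,\epsilon)^2}{2q}\Big\},\qquad
\psi_\epsilon=\frac{\hat u_\epsilon-R\mu-\sqrt{q_0}\,\epsilon}{q},\\
\hat\bw_\bz&=\arg\min_{\bw\in\mR^p}\Big\{\frac\zeta2\bw^T\bS\bw-\big(\sqrt{\zeta_0}\,\bS^{1/2}\bz+\sqrt p\,R_0\hat\bmu\big)^T\bw+\lambda\sum_{j=1}^p|w_j|\Big\}.
\end{align*}
The equations of \citet{hz} are
\begin{equation}\label{nle}
\begin{aligned}
\zeta_0&=\alpha\,\bE\psi_\epsilon^2,&\zeta&=-\frac{\alpha}{\sqrt{q_0}}\,\bE(\psi_\epsilon\epsilon),&R_0&=\alpha\mu\,\bE\psi_\epsilon,\\
q_0&=\frac1p\,\bE(\hat\bw_\bz^T\bS\hat\bw_\bz),\quad&q&=\frac{1}{p\sqrt{\zeta_0}}\,\bE(\hat\bw_\bz^T\bS^{1/2}\bz),\quad&R&=\frac1{\sqrt p}\,\bE(\hat\bw_\bz^T\hat\bmu).
\end{aligned}
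\end{equation}
As in the replica calculation, the signal strength and the order parameters are of order one. That is, for some $K$ independent of $p$,
\begin{equation}\label{bounded}
\bmu^T\bS^{-1}\bmu\le K,\qquad 1/K\le\zeta_0,\zeta,q_0,q\le K.
\end{equation}
We verify this in Section \ref{sec:order}. Distances are measured by $\|\bw\|_{\bS}=(\bw^T\bS\bw/p)^{1/2}$.

\begin{Proposition}\label{prop:main}
Take any solution of (\ref{nle}) that satisfies (\ref{bounded}). Put $\tau=\sqrt{\zeta_0}/\zeta$ and
\[
\bar\bw=\hat\bw-\frac1{\sqrt p\,\zeta}\sum_{i=1}^ny_iV'\Big(\frac{y_i\bx_i^T\hat\bw}{\sqrt p}\Big)\bS^{-1}\bx_i,\qquad
\tilde\bw=\frac{\sqrt p\,R_0}{\zeta}\bS^{-1}\hat\bmu+\tau\bS^{-1/2}\bz.
\]
Then $\bar\bw$ and $\tilde\bw$ have the same distribution asymptotically. More precisely, for all functions $\phi_p:\mR^p\times\mR^p\to\mR$ that are $1$-Lipschitz for $\|\cdot\|_{\bS}$ in each argument,
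\begin{equation}\label{lip}
\phi_p(\hat\bw,\bar\bw)-\bE\,\phi_p(\hat\bw_\bz,\tilde\bw)\to0\quad\text{in probability}.
\end{equation}
Moreover, $(\hat\bw,\bar\bw)$ and $(\hat\bw_\bz,\tilde\bw)$ can be coupled so that $\|\hat\bw-\hat\bw_\bz\|_{\bS}+\|\bar\bw-\tilde\bw\|_{\bS}\to0$ in probability.
\end{Proposition}

The derivation in \citet{hz} concerns the empirical distribution of the pairs $(\bar w_j,w_{0j})$, where $\bw_0$ is the true parameter. For eigenvalues of $\bS$ bounded away from zero, this is the special case $\phi_p=p^{-1}\sum_j\varphi(\bar w_j,w_{0j})$ of (\ref{lip}). Since $\phi_p$ need not be a sum over coordinates and may involve $\hat\bw$, we also recover their formula for the precision.

\begin{corollary}\label{cor:prec}
In the setting of Proposition \ref{prop:main}, a new observation $(\bx,y)$ satisfies
\[
P(y\bx^T\hat\bw\ge0\mid\hat\bw)-\Phi(R\mu/\sqrt{q_0})\to0\quad\text{in probability},
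\]
where $\Phi$ is the standard normal distribution function.
\end{corollary}

For variable selection, let $\beta_j=\bE\tilde w_j$ and $\tau_j=\tau\sqrt{(\bS^{-1})_{jj}}$. The vector $(\beta_j)$ is a positive multiple of the discriminant direction $\bS^{-1}\bmu$, so the null variables are those with $\beta_j=0$.

\begin{corollary}\label{cor:ci}
Suppose also that the eigenvalues of $\bS$ lie in $[1/K,K]$. Let $I_p\subset\{1,\dots,p\}$ be deterministic with $\liminf|I_p|/p>0$. For each $x>0$, the proportion of $j\in I_p$ with $|\bar w_j-\beta_j|\le x\tau_j$ tends to $2\Phi(x)-1$ in probability.
\end{corollary}

\section{Order parameters}\label{sec:order}

\citet{hz} take the solvability of (\ref{nle}) as given and compute the solution numerically. The next result confirms this premise. It is not used in the proof of Proposition \ref{prop:main}.

\begin{Proposition}\label{prop:order}
Suppose that $\mu\le K_0$, that the eigenvalues of $\bS$ lie in $[1/K_0,K_0]$, and that $V$ is differentiable at $0$. Then (\ref{nle}) has a solution for every $p$, and every solution satisfies (\ref{bounded}) with $K$ depending only on $K_0,\alpha,\lambda$ and $V$.
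\end{Proposition}

The logistic, hinge, exponential and distance-weighted discrimination losses are all differentiable at $0$. For existence we use the Hilbert space method of \citet{mrsy}, developed further by \citet{cmw} and \citet{bk}.

\section{Discussion}\label{sec:dis}

We have proved the Gaussian limit predicted by \citet{hz} for general convex margin losses and general covariance. The proof never differentiates the estimator, counts its nonzero coordinates, bounds a singular value of the design, or proves uniqueness for (\ref{nle}). In Proposition \ref{prop:main} the only property of the penalty that matters is that it is a norm. The same proof therefore applies to the group Lasso and to sorted $L_1$ penalties.

Like the replica derivation, our result describes the coordinates collectively and makes no assertion about one prescribed coordinate. Such assertions, rates of convergence, and the effect of estimating $\bS$ are natural next questions.

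\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:main}}

On both $\mR^p$ and $\mR^n$ we use $\ip ab=a^Tb/p$ and $\|a\|^2=\ip aa$, and subgradients refer to this inner product. Vectors are now mostly written without boldface. We assume that $p$ is large. The constants $C$, and those implied by $O(\cdot)$, depend only on $K,\alpha$ and $V$.

\paragraph{Change of variables.} Put
\[
\theta=\bS^{1/2}\bw,\quad m=\sqrt p\,\bS^{-1/2}\bmu,\quad r=\sqrt{q_0},\quad\sigma=\sqrt{\zeta_0},\quad\rho=R\mu,\quad\kappa=R_0/\mu.
\]
The vectors $y_i\bx_i$ are independent $N(\bmu,\bS)$. Hence the vector of margins is $A\theta=G\theta+\ip m\theta\one$, where $G$ is an $n\times p$ matrix of independent $N(0,1/p)$ entries. Problem (\ref{class}) minimizes $\ell(A\theta)+h(\theta)$, where
\[
\ell(u)=\frac1p\sum_iV(u_i),\qquad h(\theta)=\frac\lambda p\sum_j|w_j|=\max_{v\in B}\ip v\theta,\qquad B=\{v:\max_j|(\bS^{1/2}v)_j|\le\lambda\}.
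\]
Note that $v\in\partial h(\theta)$ means $v\in B$ and $\ip v\theta=h(\theta)$.

Let $V^*$ be the convex conjugate of $V$, and let $g(a,b)=V(a)+V^*(-b)+ab$. The function $g$ takes values in $[0,\infty]$, is lower semicontinuous, and is convex in each argument. It vanishes exactly when $-b\in\partial V(a)$. Define the dual objective and the Fenchel gap by
\[
D(\psi)=-\frac1p\sum_iV^*(-\psi_i),\qquad
\Gamma(u,\psi)=\ell(u)-D(\psi)+\ip u\psi=\frac1p\sum_ig(u_i,\psi_i).
\]
With $\hat\theta=\bS^{1/2}\hat\bw$, $\hat\psi=-V'(A\hat\theta)$ and $\hat v=A^T\hat\psi$, we have
\begin{equation}\label{kkt}
\hat v\in\partial h(\hat\theta),\qquad\Gamma(A\hat\theta,\hat\psi)=0,\qquad\bS^{1/2}\bar\bw=\hat\theta+\hat v/\zeta.
\end{equation}

\paragraph{The limiting model.} Write $z=\bz$, and let $e=(\epsilon_1,\dots,\epsilon_n)^T\sim N(0,\bI_n)$ be independent of $z$. Set $\theta_*=\bS^{1/2}\hat\bw_\bz$, $u_*=(\hat u_{\epsilon_i})_i$ and $\psi_*=(\psi_{\epsilon_i})_i$. Their definitions give
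\begin{equation}\label{star}
v_*:=\sigma z+\kappa m-\zeta\theta_*,\qquad u_*=re+\rho\one+q\psi_*,
\end{equation}
with $v_*\in\partial h(\theta_*)$ and $\Gamma(u_*,\psi_*)=0$. Also $\bS^{1/2}\tilde\bw=\theta_*+v_*/\zeta$. Our task is thus to compare $(\hat\theta,\hat v)$ with $(\theta_*,v_*)$. Equations (\ref{nle}) say that the following identities hold in expectation:
\begin{equation}\label{six}
\begin{aligned}
\|\theta_*\|^2&=r^2,\qquad&\ip z{\theta_*}&=q\sigma,\qquad&\ip m{\theta_*}&=\rho,\\
\|\psi_*\|^2&=\sigma^2,&\ip e{\psi_*}&=-\zeta r,&\ip\one{\psi_*}&=\kappa.
\end{aligned}
\end{equation}
In particular $|\rho|,|\kappa|\le C$. Put
\[
L=\bE D(\psi_*),\qquad\nu=(\bE\|v_*\|^2)^{1/2}\le C,\qquad t=p^{-1/8},\qquad\eta=t^2.
\]
Let $\Omega$ be the event on which all of the following hold: the identities (\ref{six}), $\|v_*\|^2=\nu^2$ and $D(\psi_*)=L$, each with error at most $\eta$; the bounds $\|z\|^2\le2$ and $\|e\|^2\le2\alpha$; and the empirical distribution function of the $\epsilon_i$ is uniformly within $\eta$ of $\Phi$.

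Then $P(\Omega)\to1$. Indeed, proximal maps are nonexpansive, so $\theta_*$ and $v_*$ are $C$-Lipschitz functions of $z$ with norm at most $C(1+\|z\|)$. By the Gaussian Poincar\'e inequality, the listed functions of $z$ have variance $O(1/p)$. So do the listed functions of $e$, which are averages of independent terms bounded by $C(1+\epsilon_i^2)$. This bound follows by comparing $\hat u_\epsilon$ with $u=0$ in its definition and using $g(\hat u_\epsilon,\psi_\epsilon)=0$. Now apply the Chebyshev and Dvoretzky--Kiefer--Wolfowitz inequalities.

\paragraph{Gaussian comparison.} We use the inequality of \citet{gordon} in the following standard form; see Corollary G.1 in the arXiv version of \citet{mm}. Let $S\subset\mR^p\times\mR^n$ and $T\subset\mR^n$ be compact, and let $Q$ be continuous on $S\times T$. Then
\[
P\Big(\min_{(\xi,u)\in S}\max_{\psi\in T}\{\ip\psi{G\xi}+Q\}\le0\Big)
\le2P\Big(\min_{(\xi,u)\in S}\max_{\psi\in T}\{\|\psi\|\ip z\xi+\|\xi\|\ip e\psi+Q\}\le0\Big).
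\]
It allows us to replace the graphs of $A$ and $A^T$ by the cones
\begin{align*}
\cC&=\big\{(\xi,u):\ \big\|u-\|\xi\|e-\ip m\xi\one\big\|\le\ip z\xi\big\},\\
\cC'&=\big\{(\psi,v):\ \big\|v-\|\psi\|z-\ip\one\psi m\big\|\le-\ip e\psi\big\}.
\end{align*}

\begin{lemma}\label{lem:gordon}
If $S$ and $S'$ are deterministic countable unions of compact sets, then
\[
P(\exists\xi:(\xi,A\xi)\in S)\le2P(S\cap\cC\ne\emptyset),\qquad
P(\exists\psi:(\psi,A^T\psi)\in S')\le2P(S'\cap\cC'\ne\emptyset).
\]
\end{lemma}
\begin{proof}
For compact $S$, take $T=\{\psi:\|\psi\|=1\}$ and $Q=\ip\psi{\ip m\xi\one-u}$, and replace $z$ by $-z$. The two maxima are $\|A\xi-u\|$ and $\|u-\|\xi\|e-\ip m\xi\one\|-\ip z\xi$. Increasing unions give the general case. For the second bound, apply the same argument to $A^T$, with $(-e,z)$ in place of $(z,e)$.
\end{proof}

\paragraph{Nearly optimal points of the cones.} The next three lemmas are deterministic statements about outcomes in $\Omega$. The first identifies the direction of a nearly optimal point, the second its length, and the third combines them.

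\begin{lemma}\label{lem:dir}
On $\Omega$, let $(\xi,u)\in\cC$ and $c=\|\xi\|/r$. For a suitable constant $C_0$,
\[
\Delta:=\ip{v_*}\xi-\ip{\psi_*}u+C_0\eta c\ge0,\qquad\|\xi-c\theta_*\|^2+\|u-cu_*\|^2\le Cc\Delta.
\]
Likewise, if $(\psi,v)\in\cC'$ and $c=\|\psi\|/\sigma$, then
\[
\Delta':=\ip{\theta_*}v-\ip{u_*}\psi+C_0\eta c\ge0,\qquad\|\psi-c\psi_*\|^2+\|v-cv_*\|^2\le Cc\Delta'.
\]
\end{lemma}
\begin{proof}
Write $s=\ip z\xi$ and $u=\|\xi\|e+\ip m\xi\one+d$, so that $\|d\|\le s\le Cc$. By (\ref{star}) and (\ref{six}),
\[
\ip{v_*}\xi-\ip{\psi_*}u=\zeta T_1+T_2+O(\eta c),\qquad T_1=r\|\xi\|-\ip{\theta_*}\xi,\quad T_2=\sigma s-\ip{\psi_*}d.
\]
The Cauchy--Schwarz inequality gives $T_1,T_2\ge-C\eta c$. For large $C_0$ it follows that $\Delta\ge\eta c$ and $T_1,T_2\le C\Delta$. Expanding the squares,
\[
\|\xi-c\theta_*\|^2=2cT_1+O(\eta c^2)\le Cc\Delta,\qquad
\Big\|d-\frac s\sigma\psi_*\Big\|^2\le\frac{2s}\sigma T_2+O(\eta c^2)\le Cc\Delta.
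\]
Finally,
\[
u-cu_*=\Big(d-\frac s\sigma\psi_*\Big)+\frac{s-cq\sigma}{\sigma}\,\psi_*+(\ip m\xi-c\rho)\one,
\]
and both scalar coefficients are $O(\|\xi-c\theta_*\|+\eta c)$ by (\ref{six}). This proves the first claim. The second is the first after the substitution
\[
(\theta_*,u_*,\psi_*,v_*;\,z,e,m,\one;\,r,\sigma,\zeta,q,\rho,\kappa)\mapsto
(\psi_*,v_*,-\theta_*,-u_*;\,-e,z,\one,m;\,\sigma,r,q,\zeta,\kappa,-\rho),
\]
which preserves (\ref{star}) and (\ref{six}) and turns $\cC$ into $\cC'$.
\end{proof}

\begin{lemma}\label{lem:len}
Consider a sequence of outcomes in $\Omega$ with $p\to\infty$, numbers $c\ge0$, and vectors $u$ or $\psi$. If
\[
\|u-cu_*\|+\Gamma(u,\psi_*)=o(1+c)\qquad\text{or}\qquad\|\psi-c\psi_*\|+\Gamma(u_*,\psi)=o(1+c),
\]
then $c\to1$.
\end{lemma}
\begin{proof}
Pass to any subsequence along which $\rho,r,q$ converge and $2c/(1+c)\to k\in[0,2]$. We must show that $k=1$. The empirical law of $(u_{*i},\psi_{*i})$ converges weakly to the law of $(U,\Psi)=(\hat u_\epsilon,\psi_\epsilon)$, taken at the limiting parameters. This pair is continuous in $\epsilon$ and equals any given zero $(a,b)$ of $g$ when $\rho+r\epsilon=a-qb$. Its support is therefore the whole closed set $\{g=0\}$.

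In the first case put $u'=u_*+(u-u_*)/(1+c)$. Then $\|u'-ku_*\|\to0$, and convexity gives $\Gamma(u',\psi_*)\le\Gamma(u,\psi_*)/(1+c)\to0$. By lower semicontinuity, $\bE g(kU,\Psi)=0$. Hence
\[
-b\in\partial V(a)\quad\text{implies}\quad-b\in\partial V(ka).
\]
Since $V(0)>0=\inf V$, the right derivative $V'_+(0)$ is negative. Each slope in $(V'_+(0),0)$ is a subgradient at some $a>0$, and for all but countably many slopes this point is unique. For such a slope $ka=a$, so $k=1$.

In the second case the same argument shows that $-b\in\partial V(a)$ implies $-kb\in\partial V(a)$. Choose $a<0$ at which $V$ is differentiable. Then $V'(a)<0$, and again $k=1$.
\end{proof}

We now introduce the smoothed objective
\[
F(\theta,v,u)=\ell(u)+h(\theta)+\frac t2\|v\|^2,
\]
in which $u$ will be the vector of margins of $\theta+tv$.

\begin{lemma}\label{lem:opt}
There is a deterministic sequence $\gamma\to0$, with $\gamma\ge t$, such that the following hold on $\Omega$.
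\begin{itemize}
\item[(a)] If $(\theta+tv,u)\in\cC$ and $F(\theta,v,u)\le L+\sqrt t$, then
\[
\|\theta+tv-\theta_*\|\le\gamma,\qquad F(\theta,v,u)\ge L-\frac t2\nu^2+\frac t2\|v-v_*\|^2-C\eta.
\]
\item[(b)] If $(\psi,v)\in\cC'$, $v\in B$ and $D(\psi)\ge L-\sqrt t$, then $\|v-v_*\|\le\gamma$ and $D(\psi)\le L+C\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), let $\xi=\theta+tv$, and take $c$ and $\Delta$ from Lemma \ref{lem:dir}. We have
\[
\ell(u)=D(\psi_*)+\Gamma(u,\psi_*)-\ip{\psi_*}u,\qquad h(\theta)\ge\ip{v_*}\xi-t\ip{v_*}v.
\]
Adding these and completing the square in $v$ gives
\begin{equation}\label{primal}
F(\theta,v,u)\ge L-\frac t2\nu^2+\frac t2\|v-v_*\|^2+\Gamma(u,\psi_*)+\Delta-C\eta(1+c).
\end{equation}
Thus $\Gamma(u,\psi_*)+\Delta\le C\sqrt t\,(1+c)$. Along any sequence of outcomes and points as in (a), Lemma \ref{lem:dir} yields $\|\xi-c\theta_*\|+\|u-cu_*\|=o(1+c)$. Lemma \ref{lem:len} then yields $c\to1$, so $\|\xi-\theta_*\|\to0$. The sequence was arbitrary, so the convergence is uniform. This provides $\gamma$, and (\ref{primal}) with $c\le2$ gives the lower bound.

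For (b), relations (\ref{star}) and (\ref{six}) show that $\ip{u_*}{\psi_*}$ and $h(\theta_*)=\ip{v_*}{\theta_*}$ both equal $q\sigma^2+\kappa\rho-\zeta r^2+O(\eta)$. As $v\in B$, this gives $\ip{u_*}{\psi_*}\ge\ip{\theta_*}v-C\eta$. Therefore, with $c=\|\psi\|/\sigma$,
\[
D(\psi)=D(\psi_*)+\ip{u_*}{\psi-\psi_*}-\Gamma(u_*,\psi)\le L-\Gamma(u_*,\psi)-\Delta'+C\eta(1+c).
\]
Conclude as in (a), using the second halves of Lemmas \ref{lem:dir} and \ref{lem:len}.
\end{proof}

We return to the data and finish in three steps. Write $F_A(\theta,v)=F(\theta,v,A(\theta+tv))$.

\paragraph{Step 1: two thin shells.} Consider the convex sets
\[
\mathcal P=\{(\theta,v):F_A(\theta,v)\le L+\sqrt t\},\qquad
\mathcal D=\{\psi:A^T\psi\in B,\ D(\psi)\ge L-\sqrt t\}.
\]
With probability tending to one,
\begin{align}
\big|\|\theta+tv\|-r\big|&\le2\gamma\quad\text{and}\quad F_A(\theta,v)\ge L-Ct&&\text{for all }(\theta,v)\in\mathcal P,\label{shellP}\\
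\big|\|A^T\psi\|-\nu\big|&\le2\gamma\quad\text{and}\quad D(\psi)\le L+C\eta&&\text{for all }\psi\in\mathcal D.\label{shellD}
\end{align}
To see (\ref{shellP}), let $S$ consist of the pairs $(\theta+tv,u)$ for which $F(\theta,v,u)\le L+\sqrt t$ and either $|\|\theta+tv\|-r|>2\gamma$ or $F(\theta,v,u)<L-Ct$. This set is deterministic and is a countable union of compact sets. On $\Omega$ we have $|\|\theta_*\|-r|\le\sqrt\eta\le\gamma$, so $S$ misses $\cC$ by Lemma \ref{lem:opt}(a). Now apply Lemma \ref{lem:gordon}. In the same way, (\ref{shellD}) follows from Lemma \ref{lem:opt}(b), since $D$ is upper semicontinuous.

\paragraph{Step 2: smoothing barely moves the solution.} Assume (\ref{shellP}) and (\ref{shellD}). The function $F_A$ is continuous and coercive. Let $(\theta_t,v_t)$ minimize it, and put $\xi_t=\theta_t+tv_t$. The optimality conditions provide $\psi_t$ with $\Gamma(A\xi_t,\psi_t)=0$ and $v_t=A^T\psi_t\in\partial h(\theta_t)$. These relations and (\ref{kkt}) give
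\begin{equation}\label{values}
\min F_A=D(\psi_t)-\frac t2\|v_t\|^2,\qquad F_A(\hat\theta,0)=D(\hat\psi).
\end{equation}
By (\ref{shellP}), $\min F_A\ge L-Ct$, so $\psi_t$ and $\hat\psi$ lie in $\mathcal D$. By (\ref{shellD}) and (\ref{values}), $(\theta_t,v_t)$ and $(\hat\theta,0)$ then lie in $\mathcal P$. Moreover, as $\eta\le t\gamma$,
\begin{equation}\label{sharp}
F_A(\theta_t,v_t)\le L-\frac t2\nu^2+C_1t\gamma
\end{equation}
for a constant $C_1$. The two midpoints also lie in $\mathcal P$ and $\mathcal D$. The parallelogram identity $\|a-b\|^2=2\|a\|^2+2\|b\|^2-4\|(a+b)/2\|^2$, applied in each shell, gives
\begin{equation}\label{stable}
\|\xi_t-\hat\theta\|^2+\|v_t-\hat v\|^2\le C\gamma.
\end{equation}

\paragraph{Step 3: the joint law.} Let $\phi=\phi_p$ be $1$-Lipschitz for $\|\cdot\|$ in each argument, and fix $\delta>0$. Let $S$ consist of the pairs $(\theta+tv,u)$ for which
\[
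F(\theta,v,u)\le L-\frac t2\nu^2+C_1t\gamma\qquad\text{and}\qquad|\phi(\theta+tv,v)-\bE\phi(\theta_*,v_*)|\ge2\delta.
\]
This is a linear image of a deterministic closed set, so Lemma \ref{lem:gordon} applies. Suppose that $\Omega$ holds and that such a pair lies in $\cC$. Lemma \ref{lem:opt}(a) gives both $\|\theta+tv-\theta_*\|\le\gamma$ and $\|v-v_*\|^2\le C\gamma$. For large $p$ this forces $|\phi(\theta_*,v_*)-\bE\phi(\theta_*,v_*)|\ge\delta$, which has probability $O(1/(p\delta^2))$ by the Poincar\'e inequality. Hence $P(S\cap\cC\ne\emptyset)\to0$, and $(\xi_t,A\xi_t)\notin S$ with probability tending to one. By (\ref{sharp}) and (\ref{stable}), with probability tending to one,
\[
|\phi(\hat\theta,\hat v)-\bE\phi(\theta_*,v_*)|\le2\delta+C\sqrt\gamma.
\]
Since $(\theta,v)\mapsto(\theta,\theta+v/\zeta)$ is $C$-Lipschitz, this proves (\ref{lip}).

For the coupling, equip $\mR^p\times\mR^p$ with the sum of the two $\|\cdot\|_{\bS}$ distances, truncated at $1$. A function that is $1$-Lipschitz for this metric has oscillation at most $1$, so for any sequence of such functions (\ref{lip}) also holds in expectation. By Kantorovich--Rubinstein duality, the Wasserstein distance between the laws of $(\hat\bw,\bar\bw)$ and $(\hat\bw_\bz,\tilde\bw)$ tends to zero. An optimal coupling has the stated property.\qed

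\subsection*{Proofs of Corollaries \ref{cor:prec} and \ref{cor:ci}}

Since $y\bx\sim N(\bmu,\bS)$, the precision equals $\Phi(\ip m{\hat\theta}/\|\hat\theta\|)$ whenever $\hat\theta\ne0$. By (\ref{lip}) and the concentration of (\ref{six}), $\ip m{\hat\theta}-\rho$ and $\|\hat\theta\|-r$ tend to zero in probability. As $r$ is bounded below, Corollary \ref{cor:prec} follows.

For a Lipschitz $\varphi:\mR\to\mR$, the function $|I_p|^{-1}\sum_{j\in I_p}\varphi((w_j-\beta_j)/\tau_j)$ has a bounded Lipschitz constant for $\|\cdot\|_{\bS}$. Its mean at $\bw=\tilde\bw$ is $\bE\varphi(\epsilon)$. Applying (\ref{lip}) to Lipschitz upper and lower approximations of the indicator of $[-x,x]$ gives Corollary \ref{cor:ci}.\qed

\subsection*{Proof of Proposition \ref{prop:order}}

We keep the change of variables above. Constants now depend only on $K_0,\alpha,\lambda$ and $V$, and $\|m\|\le M:=K_0^{3/2}$.

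\paragraph{A convex problem.} Consider triples $(\theta,r,U)$, where $r\in\mR$, and $\theta=\theta(z)\in\mR^p$ and $U=U(\epsilon)\in\mR$ are square integrable. Write $\rho=\bE\ip m\theta$, $s=\bE\ip z\theta$ and $d=U-\rho-r\epsilon$. The problem is to
\begin{equation}\label{hilbert}
\text{minimize }J=\alpha\bE V(U)+\bE h(\theta)\quad\text{subject to}\quad(\bE\|\theta\|^2)^{1/2}\le r,\quad(\alpha\bE d^2)^{1/2}\le s.
\end{equation}
Let $a_-=\max(-a,0)$. A feasible triple has $s\le r$, $\bE U^2\le Cr^2$ and $\bE U_-\ge r\,\bE(M+\epsilon)_--s/\sqrt\alpha$. In the sum $s=p^{-1}\sum_j\bE[(\bS^{1/2}z)_jw_j]$, truncate the Gaussian factors at a large level and bound the remainder by Cauchy--Schwarz. This gives $s\le\delta r+C_\delta\bE h(\theta)$ for every $\delta>0$. Hence, for some $c_0>0$,
\begin{equation}\label{coercive}
c_0r\le\bE U_-+C\,\bE h(\theta).
\end{equation}
Since $V(u)\ge|V'(0)|u_-$, all feasible triples with $J\le\alpha V(0)$ have $r\le C$.

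We need one more estimate. Let $\theta_*$ be defined by (\ref{star}) and $v_*\in\partial h(\theta_*)$, for any $\sigma,\zeta>0$ and $\kappa\in\mR$. Let $s=\bE\ip z{\theta_*}$, and let primes refer to an independent copy of $z$. Monotonicity of $\partial h$ and the inclusions $v_*,v_*'\in B$ give
\begin{equation}\label{df}
\begin{aligned}
2\sigma\zeta s&=\bE\ip{\sigma(z-z')}{\zeta(\theta_*-\theta_*')}\ge\bE\|\sigma(z-z')-(v_*-v_*')\|^2\\
&\ge K_0^{-1}\,\bE\big(\sigma\sqrt{2/K_0}\,|\epsilon|-2\lambda\big)_+^2>0.
\end{aligned}
\end{equation}

\paragraph{Existence.} The feasible set of (\ref{hilbert}) is closed and convex, and $J$ is convex and lower semicontinuous. The feasible triples with $J\le\alpha V(0)$ form a bounded set containing zero, so a minimizer exists. Slater's condition holds at $\theta=z$, $r=2$, $U=\max(2\epsilon,-T)$ for large $T$. The two constraints therefore have Lagrange multipliers $a,\sigma\ge0$.

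Subdifferentials add when all terms but one are continuous, and subgradients of an integral functional on $L^2$ are computed pointwise \citep{bc}. Varying $U$, $r$ and $\theta$ in the Lagrangian thus gives, almost surely,
\[
-\Psi\in\partial V(U),\qquad a=-\alpha\bE(\Psi\epsilon),\qquad\sigma z+\kappa m-a\omega\in\partial h(\theta).
\]
Here $\Psi$ is $\sigma$ times a subgradient at $d$ of the norm for the inner product $\alpha\bE(d_1d_2)$. Also $\kappa=\alpha\bE\Psi$, and $\omega$ is a subgradient at $\theta$ of the norm $(\bE\|\cdot\|^2)^{1/2}$.

If $\sigma=0$, then $\Psi=0$ and $a=\kappa=0$, so $\theta=0$ and $U=r\epsilon$. This is impossible, because $\Psi\ge|V'(0)|>0$ where $U\le0$. So $\sigma>0$. Then $a>0$, because $B$ is bounded and $z$ is not. Both constraints are therefore equalities. If $r=0$, then $U=0$ and $\Psi=-V'(0)$, which gives $a=0$. So $r>0$ and $\omega=\theta/r$, and $\theta=\theta_*$ with $\zeta=a/r$. By (\ref{df}), $s>0$, and so $\Psi=\sigma d/s$. With $q=s/\sigma$ we obtain $(U,\Psi)=(\hat u_\epsilon,\psi_\epsilon)$, and all the identities (\ref{six}) hold in expectation.

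\paragraph{Bounds.} Take any solution of (\ref{nle}), and let $(U,\Psi)=(\hat u_\epsilon,\psi_\epsilon)$. The triple $(\theta_*,r,U)$ is feasible, with $s=q\sigma$. By (\ref{star}), (\ref{six}) and convexity,
\[
\bE h(\theta_*)=\alpha\bE(\Psi U)\le\alpha V(0)-\alpha\bE V(U).
\]
Hence $J\le\alpha V(0)$ and $r\le C$. Both $\bE h(\theta_*)$ and $\bE U_-$ are at most $C\,\bE(\Psi|U|)\le C\sigma r$, so (\ref{coercive}) bounds $\sigma$ below. Then (\ref{df}) gives, for some $c_1>0$,
\begin{equation}\label{chain}
c_1\sigma\le\zeta s\le\zeta r=-\alpha\bE(\Psi\epsilon)\le\sqrt\alpha\,\sigma.
\end{equation}
On $\{\epsilon\ge-T\}$ we have $U\ge\rho-rT$, and so $0\le\Psi\le C_T$. Thus $c_1\sigma\le\alpha C_T+\sigma(\alpha\bE[\epsilon^2;\epsilon<-T])^{1/2}$, and a large $T$ bounds $\sigma$ above.

Suppose that $r\to0$ along a sequence of solutions. Then $U\to0$ and $\Psi\to-V'(0)$ in probability, with $\Psi$ bounded in $L^2$. Hence $\bE(\Psi\epsilon)\to0$, contrary to (\ref{chain}). So $r$ is bounded below. Finally, (\ref{chain}) bounds $\zeta$ and $q=s/\sigma$ above and below.\qed

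\end{document}
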